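\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}
\title{Variance Reduced Prox-Linear Rates Require\\ Nearly Quadratic Memory in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much memory is needed to find a point where the squared generalized gradient of $f(g(x))+h(x)$ is at most $\epsilon$. Here $f$ is convex and Lipschitz, $h$ is convex, and $g\colon\R^n\to\R^n$ is a mean of maps whose Jacobians are bounded and Lipschitz in operator norm. Variance reduced prox-linear methods store an $n\times n$ matrix. We prove that their rates cannot be achieved with much less. Fix $\delta\in(0,1)$, let $\epsilon$ be small and $n\ge\epsilon^{-15/\delta}$, and consider any randomized algorithm that keeps $n^{2-\delta}$ bits between oracle calls. For an average of $2\le N\le1/\epsilon$ maps, it needs $\Omega(\sqrt N\epsilon^{-3/2}/\log(1/\epsilon))$ calls, even though each call returns an entire exact Jacobian. With $\widetilde O(n^2)$ bits, $\widetilde O(N^{4/5}\epsilon^{-1})$ calls suffice. For an expectation, if it uses at most $\epsilon^{-10}$ function values, it needs $\Omega(\epsilon^{-2})$ Jacobians, which is the rate without variance reduction. Methods with $\widetilde O(n)$ bits attain both lower bounds, the first up to logarithms and the second up to a constant.
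\end{abstract}

\section{Introduction}
This paper concerns the memory needed to solve convex-composite problems
\begin{equation}\label{eq:main}
\min_{x\in\R^n}\ \Phi(x):=f(g(x))+h(x).
\end{equation}
The functions $f$ and $h$ are convex, known, and possibly nonsmooth. The smooth map $g\colon\R^n\to\R^m$ is a finite average $\frac1N\sum_{j=1}^Ng_j$ or an expectation $\E_\xi g_\xi$, and is accessed one component at a time. Exact penalties for constraints defined by data have this form, as does minimizing the residual of a stochastic system of equations.

\medskip\noindent{\bf Prox-linear Methods.}
The prox-linear step $x^+$ from a point $x$ minimizes the convex model
\[
\Phi_x(y):=f\big(g(x)+g'(x)(y-x)\big)+h(y)+\tfrac M2\|y-x\|^2 .
\]
The generalized gradient is $\mathcal G_M(x):=M(x-x^+)$, and we call $x$ \emph{$\epsilon$-stationary} if $\|\mathcal G_M(x)\|^2\le\epsilon$. Exact steps reach such a point in $O(1/\epsilon)$ iterations, just as gradient descent does on a smooth objective.

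\medskip\noindent{\bf Variance Reduction and Memory.}
Replacing $g(x)$ and $g'(x)$ by variance reduced estimates makes these steps cheaper \cite{ZX,TPN,WG}. Under operator norm assumptions, Wu and Grimmer \cite{WG} obtain $\widetilde O(N+N^{4/5}/\epsilon)$ evaluations for finite averages. For expectations they obtain $\widetilde O(\epsilon^{-5/3})$ Jacobian evaluations, against $\widetilde O(\epsilon^{-2})$ for minibatching.

Every estimator in their framework maintains an $m\times n$ matrix, which is often infeasible at scale. In smooth minimization, by contrast, SVRG \cite{JZ} and SPIDER \cite{spider} store only a few vectors. One might hope that sketching, low-rank approximation or a matrix-free inner solver would preserve the prox-linear rates. We show that in high dimension no such technique can, and we determine the rates that remain possible.

\medskip\noindent{\bf Our Contributions.}
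We allow any randomized algorithm that may process each exact Jacobian arbitrarily but keeps only $S$ bits between evaluations. Under Assumption~\ref{ass:main}, for small $\epsilon$ and $m=n\ge\epsilon^{-15/\delta}$, the complexities are as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & $\widetilde O(n^2)$ bits \cite{WG} & $n^{2-\delta}$ bits (this paper)\\
\midrule
Averages with $2\le N\le1/\epsilon$: all evaluations & $\widetilde O(N^{4/5}\epsilon^{-1})$ & $\widetilde\Theta(\sqrt N\epsilon^{-3/2})$\\
Expectations: Jacobians, given $\epsilon^{-10}$ values & $\widetilde O(\epsilon^{-5/3})$ & $\Theta(\epsilon^{-2})$\\
\bottomrule
\end{tabular}
\end{center}
The middle column hides factors of $\log n$, so the comparison is meant for $n$ polynomial in $1/\epsilon$.
\begin{itemize}
\item {\bf Memory Changes the Exponent.} Already for two components, the rate $1/\epsilon$ deteriorates to $\epsilon^{-3/2}$ without nearly quadratic memory (Theorem~\ref{thm:finite}).
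\item {\bf Variance Reduction of Jacobians Needs Memory.} With limited memory and a limited supply of function values, the full-batch or minibatch number of Jacobians is necessary (Theorem~\ref{thm:jac}).
\item {\bf Intermediate Memory Does Not Help.} The last column is attained with $\widetilde O(n)$ bits (Theorem~\ref{thm:upper}). Raising the memory from there to $n^{2-\delta}$ gains at most logarithmic factors.
\end{itemize}
A single Jacobian contains more information than the entire memory, so the usual arguments that track the span of oracle answers do not apply. Our main tool is a pointer chasing bound for products of random orthogonal matrices shared among $N$ components. Its proof uses optimal transport to keep the errors additive along the chain.

\medskip\noindent{\bf Outline.} Section~\ref{sec:prelim} fixes the problem class and the model of computation. Section~\ref{sec:main} states the results, and Section~\ref{sec:analysis} proves the lower bounds. The upper bounds are derived in Appendix~\ref{app}.

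\subsection{Related Work}
Variance reduced prox-linear methods are due to Zhang and Xiao \cite{ZX} and Tran-Dinh, Pham and Nguyen \cite{TPN}. Wu and Grimmer \cite{WG} observed that those analyses rely on Frobenius norms, and gave the operator norm theory that we use as a benchmark. None of these works limits memory. Drusvyatskiy and Paquette \cite{DP} obtained the rate $\widetilde O(\epsilon^{-3/2})$ for deterministic $g$ from Jacobian-vector products. Our upper bounds combine their smoothing approach with the saddle point method of Palaniappan and Bach \cite{PB}. The main contribution here is the lower bounds.

Tradeoffs between memory and queries were proposed for study in \cite{WS}. They have been established for regression \cite{SSV} and for convex optimization and feasibility \cite{MSSV,BZJ,CP,MNS,YB}. In those works an oracle answer is essentially one vector. For algorithms that see entire matrices, Arjevani and Shamir \cite{AS15,AS17} prove multi-round lower bounds for convex quadratics under structural restrictions on the algorithm. They also give an unrestricted bound for one round of subquadratic communication.

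Our hard instances use the nonconvex chain of Carmon, Duchi, Hinder and Sidford \cite{CDHS}. Inserting linear chains between its links is familiar from minimax lower bounds \cite{WGY,Wetal}. The closest construction is that of \cite{Wetal}, where finite sums encode chains of isometries and the oracle returns gradients. Spreading hidden information over all components also appears in \cite{PTJ}. Our induction over rounds follows the outline of discrete pointer chasing \cite{NW}. The device of guessing the memory state and solving many instances at once comes from lower bounds against advice \cite{Aar,CGLQ}.

\section{Preliminaries}\label{sec:prelim}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the trace norm. The letter $c$ denotes a positive absolute constant that may change between occurrences. Constants in $O(\cdot)$ are absolute, and $\widetilde O(\cdot)$ hides logarithms of $1/\epsilon$, $m$, $n$ and $N$. We normalize the problem constants and fix $M=6$, which is an admissible value in \cite{WG}.

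\begin{assumption}\label{ass:main}
The function $f$ is convex and $1$-Lipschitz, and $h$ is closed, convex and proper. Every component $g_\xi$ is $1$-Lipschitz, its Jacobian is $1$-Lipschitz in operator norm, and $\|g_\xi(x)-g(x)\|\le1$ for all $x$. Finally, $\|g(0)\|\le1$ and $\Phi(0)-\inf\Phi\le1$.
\end{assumption}

These conditions make $\Phi+\frac12\|\cdot\|^2$ convex and give
\begin{equation}\label{eq:model}
\big|\Phi_x(y)-\Phi(y)-3\|y-x\|^2\big|\le\tfrac12\|y-x\|^2 .
\end{equation}
The next fact is standard \cite{DP}.

\begin{proposition}\label{prop:near}
If $x$ is $\epsilon$-stationary, there is $\hat x$ with $\|\hat x-x\|\le\sqrt\epsilon/3$ and $\operatorname{dist}(0,\partial\Phi(\hat x))\le2\sqrt\epsilon$.
\end{proposition}
\begin{proof}
Let $\hat x$ minimize the $5$-strongly convex function $\Phi+3\|\cdot-x\|^2$. Since $\Phi_x$ is $6$-strongly convex, \eqref{eq:model} gives $11\|\hat x-x^+\|^2\le\|\hat x-x\|^2+\|x^+-x\|^2$. Hence $\|\hat x-x\|\le2\|x^+-x\|\le\sqrt\epsilon/3$. Moreover, $6(x-\hat x)\in\partial\Phi(\hat x)$.
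\end{proof}

We use standard concentration for Gaussian vectors and on the sphere. We also use the bound $\Prob(\|W\|\ge2+t)\le e^{-dt^2/2}$ for a $d\times d$ matrix with independent $\mathcal N(0,1/d)$ entries \cite{DS}. A \emph{standard skew matrix} is one distributed as $(W-W^\top)/\sqrt2$. Its norm has a bounded fourth moment and exceeds $3$ with probability at most $e^{-cd}$.

The following is Talagrand's transport inequality \cite{Tal}, in the form that its proof provides.

\begin{lemma}\label{lem:transport}
Let $\gamma=\mathcal N(0,\sigma^2I)$ and $X\sim\nu$, where $\nu\ll\gamma$. There is a map $\Theta_\nu$ such that $Y=\Theta_\nu(X)$ has law $\gamma$ and $\E\|X-Y\|^2\le2\sigma^2\KL(\nu\|\gamma)$. Moreover, for every $i$, the coordinates $Y_{\le i}$ are functions of $X_{\le i}$, and $Y_{>i}$ is independent of $X_{\le i}$.
\end{lemma}
\begin{proof}
Obtain $Y_i$ from $X_i$ by the increasing map that sends the law of $X_i$ given $X_{<i}$ to $\mathcal N(0,\sigma^2)$. Apply the one-dimensional inequality of \cite{Tal} to each coordinate, and sum using the chain rule for relative entropy.
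\end{proof}

\subsection{Algorithms with Limited Memory}
An \emph{$S$-bit algorithm} knows $f$, $h$, $N$ and $\epsilon$, and holds a state in $\{0,1\}^S$. It has free access to an unlimited random seed and to the number of evaluations of each kind made so far. From these it selects a component $\xi$, a point $x\in\R^n$, and one of two kinds of evaluation:
\begin{itemize}
\item a \emph{value evaluation} returns $g_\xi(x)$;
\item a \emph{Jacobian evaluation} returns $g_\xi(x)$ and $g'_\xi(x)$.
\end{itemize}
Answers are exact. The next state is an arbitrary measurable function of the current information and the answer, and the answer is then discarded. The output is determined by the final state, the counters and the seed. For an expectation, $\xi$ is selected from a sequence of independent samples included in the seed, so samples can be reused.

Evaluation budgets are enforced on every run. An algorithm \emph{succeeds} if, on every problem of the given size satisfying Assumption~\ref{ass:main}, its output is $\epsilon$-stationary with probability at least $2/3$.

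\section{Main Results}\label{sec:main}
Throughout this section, $\epsilon$ is below a sufficiently small absolute constant.

\begin{theorem}[Finite averages]\label{thm:finite}
Let $m=n$, $2\le N\le1/\epsilon$ and $S+n\le\epsilon^{14}n^2$. Every successful $S$-bit algorithm for averages of $N$ components needs a total budget of at least
\[
\frac{c\sqrt N}{\epsilon^{3/2}\log(1/\epsilon)}
\]
evaluations.
\end{theorem}

The condition $N\ge2$ is necessary, since for $N=1$ one evaluation determines an exact prox-linear step. The second theorem counts Jacobians separately from values.

\begin{theorem}[Jacobian evaluations]\label{thm:jac}
Let $m=n$. Consider a successful $S$-bit algorithm that makes at most $V$ value evaluations, where $(S+n)(V+1)\le\epsilon^3n^2$. For averages of $N\ge10^5$ components, it needs at least $c\min\{N,1/\epsilon\}/\epsilon$ Jacobian evaluations. For expectations, it needs at least $c\,\epsilon^{-2}$.
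\end{theorem}

\subsection{Matching Upper Bounds and the Resulting Separation}
\begin{theorem}[Nearly linear memory]\label{thm:upper}
There are successful algorithms with $O((m+n)\log(mn/\epsilon))$ bits that use
\begin{enumerate}
\item[(i)] $O(\sqrt N\epsilon^{-3/2}\log(1/\epsilon))$ evaluations, for averages of $N\le1/\epsilon$ components;
\item[(ii)] $O(\epsilon^{-2})$ Jacobian and $O(\epsilon^{-3})$ value evaluations, for expectations.
\end{enumerate}
\end{theorem}

For comparison, the guarantees of \cite{WG} survive rounding.

\begin{proposition}[Quadratic memory]\label{prop:full}
There are successful algorithms with $\widetilde O(mn)$ bits that use $\widetilde O(N+N^{4/5}/\epsilon)$ evaluations for finite averages, and $\widetilde O(\epsilon^{-5/3})$ Jacobian and $\widetilde O(\epsilon^{-8/3})$ value evaluations for expectations.
\end{proposition}

\begin{corollary}\label{cor}
Fix $\delta\in(0,1)$, and let $\epsilon$ be sufficiently small in terms of $\delta$. Let $m=n\ge\epsilon^{-15/\delta}$ and $S=\lfloor n^{2-\delta}\rfloor$. For averages of $2\le N\le1/\epsilon$ components, the optimal number of evaluations of an $S$-bit algorithm is within a factor $O(\log(1/\epsilon))$ of $\sqrt N\epsilon^{-3/2}$. For expectations with a budget of $\epsilon^{-10}$ values, the optimal number of Jacobians is $\Theta(\epsilon^{-2})$.
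\end{corollary}
\begin{proof}
We have $S+n\le2\epsilon^{15}n^2$, so both lower bounds apply. The algorithms of Theorem~\ref{thm:upper} fit in $S$ bits.
\end{proof}

\begin{remark}
The exponent $14$ has not been optimized. We do not determine the total complexity under limited memory when $N>1/\epsilon$, or the optimal number of values for expectations.
\end{remark}

\section{Analysis}\label{sec:analysis}
Both lower bounds follow from one reduction. Section~\ref{sec:reduction} builds a composite problem from $\Theta(1/\epsilon)$ linear systems, which we call locks. Reaching a stationary point requires solving all of them, and the data that specify each task appear only once the previous one is solved. An algorithm with quadratic memory can store all the averaged matrices in advance. Sections~\ref{sec:gauss} and~\ref{sec:chain} construct locks for which an algorithm with less memory gains little from such preparation.

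\subsection{A Reduction to Linear Systems}\label{sec:reduction}
\begin{definition}
A \emph{lock} in dimension $D$ consists of \emph{shares} $C_1,\dots,C_N\in\R^{D'\times D}$ with $D'\le D$, a \emph{clue} $a\in\R^D$, and a \emph{key} $b\in\R^D$. Write $C=\frac1N\sum_jC_j$. The lock is \emph{$\kappa$-valid} if
\begin{enumerate}
\item[(i)] $\|C_j\|\le\kappa$ for all $j$, and $\|C^\top y\|\ge\|y\|$ for all $y$;
\item[(ii)] $\|a\|,\|b\|\le2$, and the orthogonal projections of $a$ and $b$ onto $\ker C$ are equal and have norm at least $1/3$.
\end{enumerate}
\end{definition}

\begin{definition}
An \emph{$(S,Q,P,V)$-strategy} is a deterministic procedure with an $S$-bit state and two kinds of moves. An \emph{inspection} selects $j$ from the state and updates the state using $C_j$. A \emph{product} selects $j$ and $z$ from the state and updates the state using $C_jz$.

In its first phase the strategy makes at most $Q$ inspections and $V$ products. In its second phase it makes at most $P$ inspections and $V$ products, and everything it does may also depend on $a$. It then names a point $z$ with $\|z\|\le24$, and \emph{wins} if $|\langle b,z\rangle|\ge1/2$.
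\end{definition}

\noindent{\bf The Hard Problem.}
Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Fix a smooth nondecreasing $\phi\ge0$ with $\phi'=1$ on $[-1,1]$ and $\phi'=0$ outside $(-2,2)$. Following \cite{CDHS}, let
\[
H(\beta,\alpha)=\psi(-\beta)\phi(-\alpha)-\psi(\beta)\phi(\alpha).
\]
Both partial derivatives of $H$ are nonpositive, and each vanishes when its own variable has absolute value at least $2$. Also $H=0$ when $|\beta|\le1/2$, and $\partial_\alpha H=-1$ when $|\alpha|\le1\le|\beta|$.

To handle queries of large norm, fix a smooth $\chi>0$ with $\chi=1$ on $[0,1]$, $\chi(t)=2/t$ for $t\ge3$, and $t\chi(t)\le2$. The map $\pi_\rho(z)=\chi(\|z\|/\rho)z$ is the identity on the ball of radius $\rho$. In every dimension it satisfies $\|\pi_\rho\|\le2\rho$, $\|\pi_\rho'\|=O(1)$ and $\|\pi_\rho''\|=O(1/\rho)$.

Given $T$ locks $(C^t_j,a_t,b_t)$ and $z=(z_1,\dots,z_T)\in\R^{TD}$, set $\beta_0=1$ and
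\[
\alpha_t=\langle a_t,\pi_{12}(z_t)\rangle,\qquad \beta_t=\langle b_t,\pi_{12}(z_t)\rangle,\qquad F_t(z)=\sum_{r=1}^tH(\beta_{r-1},\alpha_r).
\]
Let $\mathbf C_j=\operatorname{diag}(C^1_j,\dots,C^T_j)$, and let $\mathbf C$ be the mean of these matrices. Let $\iota$ be the indicator function of $\{z:\|z_t\|\le12\text{ for all }t\}$. Define
\[
\Psi(z)=F_T(z)+\|\mathbf Cz\|+\iota(z).
\]

\begin{lemma}\label{lem:stat}
If all locks are valid and $\operatorname{dist}(0,\partial\Psi(z))\le1/30$, then $|\beta_T|>1$.
\end{lemma}
\begin{proof}
Take $w\in\partial\Psi(z)$ with $\|w\|\le1/30$. Its blocks have the form
\[
w_t=-p_ta_t-q_tb_t+(C^t)^\top y_t+\lambda_tz_t .
\]
Here $p_t=-\partial F_T/\partial\alpha_t\ge0$ and $q_t=-\partial F_T/\partial\beta_t\ge0$. The vector $y$ is a subgradient of the norm at $\mathbf Cz$, so $\langle y_t,C^tz_t\rangle\ge0$. The multiplier $\lambda_t\ge0$ vanishes unless $\|z_t\|=12$.

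Put $\sigma_t=p_t+q_t$, and note that $p_t\alpha_t+q_t\beta_t\le2\sigma_t$. If $\lambda_t>0$, taking the inner product with $z_t$ gives
\[
\|\lambda_tz_t\|\le\|w_t\|+\sigma_t/6,
\]
and this is trivial if $\lambda_t=0$. Projecting $w_t$ onto $\ker C^t$ gives $\sigma_t/3\le\|w_t\|+\|\lambda_tz_t\|$. Together these yield $\sigma_t\le12\|w_t\|$ and $\|\lambda_tz_t\|\le3\|w_t\|$. Therefore
\[
\|y_t\|\le\|(C^t)^\top y_t\|\le\|w_t\|+2\sigma_t+\|\lambda_tz_t\|\le28\|w_t\|.
\]
Thus $\|y\|<1$, which forces $\mathbf Cz=0$. It follows that $\alpha_t=\beta_t$ for every $t\ge1$. Since $p_t<1$, the inequality $|\beta_{t-1}|\ge1$ implies $|\beta_t|=|\alpha_t|>1$. Induction from $\beta_0=1$ completes the proof.
\end{proof}

For a small absolute constant $\mu\in(0,1)$, set
\begin{equation}\label{eq:sT}
s=60\sqrt\epsilon/\mu,\qquad T=\lfloor(12s)^{-2}\rfloor ,
\end{equation}
so that $c/\epsilon\le T\le1/(4\epsilon)$. Define
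\begin{equation}\label{eq:instance}
f(r,y)=\tfrac12(r+\|y\|),\qquad h(x)=\iota(x/s),\qquad g_j(x)=2\mu\big(s^2F_T(x/s),\ s\,\mathbf C_j\pi_1(x)\big).
\end{equation}
When $TD<n$, we add unused coordinates so that both dimensions equal $n$. The functions $f$ and $h$ do not depend on the locks. The domain of $h$ lies in the unit ball of $\R^{TD}$, so $\Phi(x)=\mu s^2\Psi(x/s)$.

Each block $z_t$ occurs in at most two terms of $F_T$. For valid locks this gives $|F_T|=O(T)$, $\|\nabla F_T\|=O(\sqrt T)$ and $\|\nabla^2F_T\|=O(1)$. If the locks are $(1/s)$-valid, then $g_j$ and its first two derivatives are $O(\mu)$ everywhere. Hence Assumption~\ref{ass:main} holds for small $\mu$.

\begin{proposition}\label{prop:reduction}
Let $P\ge1$, $Q=TP$ and $Q,V\le n$, and put $\vartheta=1/(5T(Q+V+1))$. Suppose a random lock with $N$ shares, in dimension $D<n/T$, is $(1/s)$-valid with probability at least $1-\vartheta$. Suppose also that every $(S+n,Q,P,V)$-strategy wins with probability at most $\vartheta$. Then, for $m=n$, no $S$-bit algorithm succeeds with $Q$ Jacobian and $V$ value evaluations.
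\end{proposition}
\begin{proof}
Draw $T$ independent locks and form \eqref{eq:instance}. Say that $x$ \emph{opens} lock $t$ if $|\beta_t|\ge1/2$ at $z=x/s$.

Suppose that all locks are valid and $x$ is $\epsilon$-stationary. By Proposition~\ref{prop:near}, $x/s$ is within $\mu/180$ of a point satisfying the hypothesis of Lemma~\ref{lem:stat}. As $\beta_T$ is $O(1)$-Lipschitz and $\mu$ is small, $x$ opens lock $T$.

Divide a run into $T$ periods. For $t<T$, period $t$ ends with Jacobian evaluation number $tP$. Period $T$ contains any remaining evaluations and the output. Consider a modified run in which queries in period $t$ are answered with $F_t$ in place of $F_T$. Call it \emph{good} if, for every $t$, no query or output in periods $1,\dots,t$ opens lock $t$. In a good run, $F_t=F_T$ near each rescaled query of period $t$. By induction the true run is then identical to it, and its output does not open lock $T$.

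Fix $t$, the seed, and all locks other than lock $t$. Before period $t$, the modified answers depend on lock $t$ only through $C_j^t$, and for value evaluations only through a product with $C_j^t$. In period $t$ they also depend on $a_t$, but never on $b_t$. Now fix one of the at most $Q+V+1$ queries or the output. Simulate the run up to that point $x$ and name $\pi_{12}(x_t/s)$. Name $0$ instead if that point does not occur in periods $1,\dots,t$. This is an $(S+n,Q,P,V)$-strategy, where the extra bits hold the counters.

By a union bound, the modified run fails to be good with probability at most $T(Q+V+1)\vartheta=1/5$. On the other hand, the output of a successful algorithm opens lock $T$ with probability at least $\frac23(1-T\vartheta)>1/5$.
\end{proof}

\subsection{A Gaussian Lock and the Proof of Theorem~\ref{thm:jac}}\label{sec:gauss}
Let $W_1,\dots,W_N$ be independent $d\times d$ matrices with independent $\mathcal N(0,1/d)$ entries, and let $W=N^{-1/2}\sum_jW_j$. Let $u$ be an independent uniform unit vector. Set
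\[
C_j=[\,I,\ -\sqrt NW_j\,],\qquad a=(u,0),\qquad b=(0,W^\top u).
\]
Then $C=[\,I,-W\,]$ and $a-b=C^\top u$ is orthogonal to $\ker C$. The key involves $W^\top$, whereas products only reveal the action of $W$.

Except with probability $(N+3)e^{-cd}$, the matrices $W$ and $W_j$ have norm at most $5/2$, and $v=W^\top u$ has norm in $[0.9,2]$. Testing against $(Wv,v)\in\ker C$ then shows that the projection of $b$ has norm at least $0.9/\sqrt{7.25}>1/3$. So the lock is $3\sqrt N$-valid on this event.

\begin{lemma}\label{lem:gauss}
There is an absolute constant $c_0>0$ such that the following holds. If $10^5\le N\le c_0d$, $(S+d)(V+1)\le c_0d^2$ and $P=\lfloor N/10^5\rfloor$, then every $(S,Q,P,V)$-strategy wins with probability at most $e^{-cd}$.
\end{lemma}
\begin{proof}
Let $w$ be the second block of the named point, so that winning means $|u^\top Ww|\ge1/2$. Fix a set $R$ of $P$ indices, and put $U=N^{-1/2}\sum_{j\notin R}W_j$. Except with probability $2e^{-cd}$, we have $\|U\|\le3$ and $\|W-U\|\le3\sqrt{P/N}\le1/96$. Apart from this exception, a win whose second-phase inspections lie in $R$ implies the event
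\[
\mathcal E=\big\{\text{second-phase inspections lie in }R,\quad\|U\|\le3,\quad|u^\top Uw|\ge1/4\big\}.
\]

Let $k=\lfloor d/(576^2(V+1))\rfloor$, which is positive for small $c_0$. Run the second phase $k$ times, with the same shares and starting state but with independent vectors $u_1,\dots,u_k$. By Jensen's inequality, $\mathcal E$ holds in all runs with probability at least $\Prob(\mathcal E)^k$. A union bound over the starting state gives
\begin{equation}\label{eq:guess}
\Prob(\mathcal E)^k\le2^S\max_{\sigma}\Prob(\mathcal E\text{ holds in all $k$ runs started from the fixed state }\sigma).
\end{equation}

Fix $\sigma$. If a run tries to inspect outside $R$ or to exceed its budget, stop it and let it name $0$. Condition on the $u_i$, on the $W_j$ with $j\in R$, and on the deviations of the remaining $W_j$ from their mean. All of these are independent of $U$. The runs then access $U$ only through adaptively chosen products $Uz$. Add one product for each named vector $w_i$, so that there are at most $r=k(V+1)$ in total.

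Orthonormalize the queried vectors in order, padding to obtain $e_1,\dots,e_r$. Each $e_l$ is determined by the earlier answers and is orthogonal to the earlier vectors. By rotation invariance, $Ue_1,\dots,Ue_r$ are independent Gaussian vectors whose law does not depend on the conditioning. In particular, their span $L$ is independent of $u_1,\dots,u_k$.

If $\mathcal E$ holds in run $i$, then $Uw_i\in L$ has norm at most $72$. So the projection of $u_i$ onto $L$ has norm at least $1/288$. Since $\dim L\le d/576^2$, concentration on the sphere bounds the probability of this by $e^{-cd}$, independently for each $i$ given $L$. Now \eqref{eq:guess} gives $\Prob(\mathcal E)\le2^{S/k}e^{-cd}$.

Summing over $R$, the winning probability is at most $2^N(2^{S/k}+2)e^{-cd}$. Both $N$ and $S/k$ are $O(c_0d)$, so the claim follows for small $c_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jac}]
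Use this lock with $N_1=\min\{N,\lfloor(6s)^{-2}\rfloor\}$ shares and $d=\lfloor\epsilon n\rfloor$. To obtain $N$ shares, repeat each one $\lfloor N/N_1\rfloor$ times, add zero shares, and rescale by a factor of at most $2$ to preserve the mean. The resulting lock is $(1/s)$-valid except with probability $(N_1+3)e^{-cd}$. Any strategy against it gives one against the original lock.

Take $P=\lfloor N_1/10^5\rfloor$ and $Q=TP\le\epsilon^{-2}$. The hypothesis gives $n\ge\epsilon^{-3}$, $V\le d$ and $(S+n+d)(V+1)\le8\epsilon d^2$. Hence Lemma~\ref{lem:gauss} applies. Since $d\ge\epsilon^{-2}/2$, the exponentially small probabilities above are below $\vartheta$. By Proposition~\ref{prop:reduction}, $Q\ge c\min\{N,1/\epsilon\}/\epsilon$ Jacobian evaluations do not suffice. For expectations, use the uniform distribution on $\lceil1/\epsilon\rceil$ components.
\end{proof}

\subsection{A Chain of Rotations and the Proof of Theorem~\ref{thm:finite}}\label{sec:chain}
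To force many passes over the components, we chain many linear maps. Each map should be orthogonal, so that errors are not amplified. It should also be described by constraints that are linear in independent shares. The Cayley transform
\[
A(K)=(I+K)^{-1}(I-K)=2(I+K)^{-1}-I
\]
of a skew-symmetric matrix $K$ has both properties. Note that $\|(I+K)^{-1}\|\le1$ and
\begin{equation}\label{eq:cayley}
A(K)-A(K')=2(I+K)^{-1}(K'-K)(I+K')^{-1}.
\end{equation}

Let $k=\tau\ell$ with $\ell$ even, and group the \emph{layers} $1,\dots,k$ into $\tau$ consecutive \emph{segments} of length $\ell$. Let $X_{ij}$, for $i\le k$ and $j\le N$, be independent $d\times d$ standard skew matrices. Put
\[
K_i=\sum_j\omega_{ij}X_{ij},\qquad A_i=A(K_i),\qquad B=A_k\cdots A_1 .
\]
The weights, and an integer $p\ge cN$, are chosen as follows.
\begin{itemize}
\item If $N\ge10^5$, then $\omega_{ij}=N^{-1/2}$ and $p=\lfloor N/10^5\rfloor$.
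\item Otherwise $p=1$. We set $\omega_{i1}=1$ for odd $i$ and $\omega_{i2}=1$ for even $i$, and all other weights are zero.
\end{itemize}

For $z=(z^0,\dots,z^k)\in\R^{(k+1)d}$, write $\bar z^i=z^i$ when $i\in\{0,k\}$ and $\bar z^i=\sqrt k\,z^i$ otherwise. Define
\[
(Cz)_i=\sqrt{2k}\,\big[(I+K_i)\bar z^i-(I-K_i)\bar z^{i-1}\big],\qquad i=1,\dots,k.
\]
The share $C_j$ is given by the same formula with $N\omega_{ij}X_{ij}$ in place of $K_i$. For an independent uniform unit vector $u$, let $a=(u,0,\dots,0)$ and $b=(0,\dots,0,Bu)$.

\begin{lemma}\label{lem:valid}
Except with probability $kNe^{-cd}$, this lock is $O(k\sqrt N)$-valid.
\end{lemma}
\begin{proof}
We have $N\omega_{ij}=O(\sqrt N)$. So $\|C_j\|=O(k\sqrt N)$ whenever all $\|X_{ij}\|\le3$.

Given $y$, solve $Cz=y$ forward from $z^0=0$. Since the $A_i$ are orthogonal, $\|\bar z^i\|\le\sum_l\|y_l\|/\sqrt{2k}\le\|y\|/\sqrt2$ for each $i$. Thus $\|z\|\le\|y\|$, and $\|y\|^2=\langle C^\top y,z\rangle$ gives $\|C^\top y\|\ge\|y\|$.

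The kernel of $C$ is described by $\bar z^i=A_i\bar z^{i-1}$. On it, $\langle a,z\rangle=\langle b,z\rangle$ and $\|z\|^2\le3\|z^0\|^2$. Taking $z^0=u$ shows that the common projection has norm at least $1/\sqrt3$.
\end{proof}

The next lemma shows that a layer still mixes when a small part of it is known.

\begin{lemma}\label{lem:mix}
Let $d$ exceed an absolute constant. Let $K=\sigma X$, where $X$ is a standard skew matrix and $3/4\le\sigma^2\le1$. Let $L$ be a fixed skew-symmetric matrix with $\|L\|\le1/80$, and put $A=A(K+L)$. Then $\|\E[A\Sigma A^\top]\|_1\le0.9\|\Sigma\|_1$ for every symmetric $\Sigma$ with trace zero.
\end{lemma}
\begin{proof}
Let $A_0=A(K)$. The map $\Sigma\mapsto\E[A_0\Sigma A_0^\top]$ commutes with orthogonal conjugation. It is self-adjoint because $A_0^\top=A(-K)$ has the same law as $A_0$. The traceless symmetric matrices form an irreducible representation of the orthogonal group, so the map acts on them as a scalar $\beta$. Testing on $e_1e_1^\top-I/d$ gives $\beta(1-1/d)=\E(A_0)_{11}^2-1/d$.

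Let $v=(I+K)^{-1}e_1$. Then $(A_0)_{11}=2\|v\|^2-1$ and $\|v\|^2+\|Kv\|^2=1$. With probability tending to one as $d$ grows, $\|K\|\le3$ and $\|Ke_1\|^2\ge1/2$. On that event $\|I+K\|^2\le10$, so $\|v\|^2\ge1/10$ and $\|Kv\|^2\ge1/20$. This gives $|(A_0)_{11}|\le0.9$, and hence $|\beta|\le0.85$ for large $d$.

Finally, \eqref{eq:cayley} gives $\|A-A_0\|\le1/40$, so $\|A\Sigma A^\top-A_0\Sigma A_0^\top\|_1\le0.05\|\Sigma\|_1$.
\end{proof}

We now prove the central estimate: $p$ inspections advance a strategy by at most one segment.

\begin{lemma}\label{lem:chase}
Let $d$ exceed an absolute constant, let $Q\ge\tau p$, and put $\zeta=2(0.9)^{\ell/2}+2\ell e^{-cd}$. Every $(S,Q,\tau p,0)$-strategy wins with probability
\[
O\Big(k\sqrt N\,\big(QS/d^2+1/d+\sqrt\zeta\,\big)^{1/2}\Big).
\]
\end{lemma}
\begin{proof}
We may assume $\zeta\le1$. By adding idle inspections, we may also assume that both phases use their full budgets. Split the second phase into $\tau$ \emph{windows} of $p$ inspections, and let $R_r$ be the set of indices inspected in window $r$. Write $X_j=(X_{ij})_{i\le k}$, viewed as the vector of its entries above the diagonals, ordered by layer. Its law is $\gamma=\mathcal N(0,I/d)$.

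\smallskip\noindent\emph{Step 1: Conditional laws.}
For $0\le r\le\tau$, let $\Pi_r$ consist of $u$ and all states from the first phase and the first $r$ windows. For fixed $u$, each transition between states constrains a single $X_j$. So the inputs consistent with a given sequence of states form a product set. Consequently, given $\Pi_r$, the $X_j$ are independent, with laws $\nu_j^r$ obtained by conditioning $\gamma$ on sets. Moreover,
\begin{equation}\label{eq:post}
\nu_j^r=\nu_j^{r-1}\quad\text{if }j\notin R_r,\qquad\qquad \E\sum_j\KL(\nu_j^r\|\gamma)\le2QS .
\end{equation}
Indeed, the last expectation is the entropy, given $u$, of at most $2Q$ states. The laws $\nu_j^0$ are determined by the first phase and do not depend on $u$.

\smallskip\noindent\emph{Step 2: A comparison chain.}
For each layer $i$ in segment $r+1$, let $Y_{ij}$ be the skew matrix in layer $i$ of $\Theta_{\nu_j^r}(X_j)$, where $\Theta$ is the map of Lemma~\ref{lem:transport}. Thus each segment is transported back to the Gaussian law just before its own window. Put
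\[
K_i'=\sum_j\omega_{ij}Y_{ij},\qquad A_i'=A(K_i'),\qquad v_0=u,\qquad v_r=A'_{r\ell}\cdots A'_1u .
\]
Let $\mathcal F_r$ be generated by $\Pi_r$ and all $X_{ij}$ in the first $r$ segments. Lemma~\ref{lem:transport} and Step 1 give two facts.
\begin{enumerate}
\item[(a)] The vector $v_r$ is $\mathcal F_r$-measurable.
\item[(b)] Given $\mathcal F_r$, the $X_j$ remain independent. The $Y_{ij}$ in segment $r+1$ are independent standard skew matrices, and $Y_{ij}$ is a function of $X_j$.
\end{enumerate}

\smallskip\noindent\emph{Step 3: The comparison chain is nearly isotropic.}
For $r\ge1$, call a $\sigma$-field $\mathcal H$ an \emph{$r$-view} if it is obtained from $\mathcal F_{r-1}$ by revealing the whole of $X_j$ for $p$ distinct indices. The indices are selected one at a time, as functions of what has been revealed so far. We claim that every $r$-view satisfies
\begin{equation}\label{eq:iso}
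\E\big\|\E[v_rv_r^\top\mid\mathcal H]-I/d\big\|_1\le\zeta .
\end{equation}
By (b), the unrevealed $X_j$ keep their independent conditional laws after each selection. This has two consequences in segment $r$. The revealed $Y_{ij}$, listed in order of selection, are independent standard skew matrices. Given $\mathcal H$, so are the unrevealed ones.

Suppose $N\ge10^5$. Except with probability $\ell e^{-cd}$, the revealed part of every $K_i'$ in the segment has norm at most $3\sqrt{p/N}\le1/80$. Lemma~\ref{lem:mix} then applies to each layer, conditionally on $\mathcal H$, with $\sigma^2=1-p/N$. If $N<10^5$, it applies with $L=0$ to at least half of the layers, and the others do not increase the trace norm. In both cases the layers are conditionally independent. They act successively on the $\mathcal H$-measurable matrix $v_{r-1}v_{r-1}^\top-I/d$, whose trace norm is at most $2$. This proves \eqref{eq:iso}.

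Let $\Gamma\succeq0$ be measurable with respect to some $r$-view. The trace norm in \eqref{eq:iso} is at most $2$, so Cauchy--Schwarz gives
\begin{equation}\label{eq:test}
\E[v_r^\top\Gamma v_r]\le\E[\tr\Gamma]/d+\big(2\zeta\,\E\|\Gamma\|^2\big)^{1/2}.
\end{equation}
Revealing the shares inspected in window $r$, and then further ones until there are $p$, gives an $r$-view $\mathcal H_r$. It determines $\Pi_r$ and $R_r$.

\smallskip\noindent\emph{Step 4: The two chains stay close.}
Telescoping, orthogonality and \eqref{eq:cayley} give
\begin{equation}\label{eq:tele}
\|Bu-v_\tau\|\le2\sum_{r=0}^{\tau-1}\ \sum_{i=r\ell+1}^{(r+1)\ell}\ \sum_{j=1}^N\omega_{ij}\big\|(X_{ij}-Y_{ij})Z_iv_r\big\|,
\end{equation}
where $Z_i=(I+K_i')^{-1}A'_{i-1}\cdots A'_{r\ell+1}$. This matrix has norm at most one and depends only on the matrices $Y$ in segment $r+1$.

Fix a term $(r,i,j)$ of the sum. Given $\mathcal F_r$ and $X_j$, the matrices $Y_{i'j'}$ in segment $r+1$ with $j'\ne j$ are independent standard skew matrices. Integrating them out and using (a), we get
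\[
\E\|(X_{ij}-Y_{ij})Z_iv_r\|^2=\E\big[v_r^\top\Gamma(\nu_j^r,X_j)v_r\big]
\]
for a fixed function $\Gamma$ with positive semidefinite values. Let $\Delta(\nu,X_j)$ denote the skew matrix in layer $i$ of $X_j-\Theta_\nu(X_j)$. Then $\tr\Gamma\le\|\Delta\|_F^2$ and $\|\Gamma\|\le\|\Delta\|^2$.

For any $t$, write $\Gamma^t=\Gamma(\nu_j^t,X_j)$. We have
\begin{equation}\label{eq:gamma}
\E\tr\Gamma^t\le8QS/d,\qquad \E\|\Gamma^t\|^2=O(1).
\end{equation}
The first bound follows from Lemma~\ref{lem:transport} and \eqref{eq:post}. The second holds because $X_j$ and $\Theta_{\nu_j^t}(X_j)$ both have law $\gamma$.

If $r=0$, then $v_0=u$ is independent of $\Gamma^0$, so $\E[v_0^\top\Gamma^0v_0]\le8QS/d^2$. If $r\ge1$, then \eqref{eq:post} gives
\[
\Gamma^r\preceq\mathbf 1_{\{j\in R_r\}}\Gamma^r+\Gamma^{r-1}.
\]
The first summand is $\mathcal H_r$-measurable. The second is measurable with respect to any $r$-view that begins by revealing $X_j$. Applying \eqref{eq:test} and \eqref{eq:gamma} to each summand bounds $\E[v_r^\top\Gamma^rv_r]$ by $O(QS/d^2+\sqrt\zeta)$. Since $\sum_j\omega_{ij}\le\sqrt N$, inequality \eqref{eq:tele} yields
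\[
\E\|Bu-v_\tau\|=O\Big(k\sqrt N\big(QS/d^2+\sqrt\zeta\,\big)^{1/2}\Big).
\]

\smallskip\noindent\emph{Step 5: Conclusion.}
The last block $w$ of the named point is $\mathcal H_\tau$-measurable, and $\|w\|\le24$. By \eqref{eq:iso}, $\E\langle w,v_\tau\rangle^2\le24^2(1/d+\zeta)$. Winning requires $|\langle w,v_\tau\rangle|+24\|Bu-v_\tau\|\ge1/2$, so Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Treat every evaluation as a Jacobian evaluation, so that $V=0$. Set
\[
d=\lfloor\epsilon^2n\rfloor,\qquad \ell=2\lceil200\ln(1/\epsilon)\rceil,\qquad \tau=\Big\lfloor\frac{c_1}{\ell\sqrt{N\epsilon}}\Big\rfloor .
\]
Here $c_1\le1$ is an absolute constant small enough that Lemma~\ref{lem:valid} gives $(1/s)$-validity. If $\tau=0$, then $\sqrt N>c_1/(\ell\sqrt\epsilon)$. In that case $N\ge10^5$, and the bound $cN/\epsilon$ of Theorem~\ref{thm:jac} already proves the claim.

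Otherwise let $P=\tau p$ and $Q=TP$. Then $k\sqrt N\le\epsilon^{-1/2}$, $Q\le\epsilon^{-2}\le n$ and $T(k+1)d<n$. The hypothesis on $S$ gives $d\ge\epsilon^{-12}/2$ and $Q(S+n)/d^2\le4\epsilon^8$. Also $\zeta\le\epsilon^{16}$. By Lemma~\ref{lem:chase}, every $(S+n,Q,P,0)$-strategy wins with probability $O(\epsilon^{7/2})$. Both this and the failure probability in Lemma~\ref{lem:valid} are below $\vartheta$, since $\vartheta\ge\epsilon^3/10$. By Proposition~\ref{prop:reduction},
\[
Q=T\tau p\ge\frac{c\sqrt N}{\ell\,\epsilon^{3/2}}
\]
evaluations do not suffice.
\end{proof}

\appendix
\section{Derivations of the Upper Bounds}\label{app}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first work with exact arithmetic. Let $\eta=\sqrt\epsilon/100$.

\smallskip\noindent\emph{Outer loop.}
Start from $x_0=0$, and suppose that, conditionally on the past,
\begin{equation}\label{eq:inexact}
\E\|x_{t+1}-x_t^+\|^2\le\tfrac12\|x_t^+-x_t\|^2+10\eta^2 .
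\end{equation}
Put $x_{-1}^+=0$. From $\Phi_{x_t}(x_t^+)\le\Phi_{x_t}(x_{t-1}^+)$ and \eqref{eq:model}, we get
\[
\tfrac52\|x_t^+-x_t\|^2\le\Phi(x_{t-1}^+)-\Phi(x_t^+)+\tfrac72\|x_t-x_{t-1}^+\|^2 .
\]
Summing over $t<K=\lceil500/\epsilon\rceil$ gives $\frac34\sum_t\E\|x_t^+-x_t\|^2\le1+35K\eta^2$. A uniformly random iterate therefore has $\E\|\mathcal G_M\|^2\le48/K+1680\eta^2<0.3\epsilon$. It is $\epsilon$-stationary with probability at least $0.7$.

\smallskip\noindent\emph{The subproblem.}
Fix $x=x_t$ and consider
\[
\min_z\max_y\ \ h(x+z)+3\|z\|^2+\eta^{-1}\langle y,g(x)+g'(x)z\rangle-f^*(y/\eta)-\tfrac12\|y\|^2 .
\]
Its saddle point $w^*=(z^*,y^*)$ is the zero of $\mathcal A+\mathcal B$. Here $\mathcal A$ is a known, maximal, $1$-strongly monotone operator, and $\mathcal B$ is the mean of the monotone, $\eta^{-1}$-Lipschitz maps
\[
\mathcal B_\xi(z,y)=\eta^{-1}\big(g'_\xi(x)^\top y,\ -g_\xi(x)-g_\xi'(x)z\big).
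\]
The domain of $f^*$ lies in the unit ball. Hence $\|y^*\|\le\eta$, and the inner maximum lies between $\Phi_x(x+z)-\eta^2/2$ and $\Phi_x(x+z)$. Strong convexity gives $\|x+z^*-x^+\|^2\le\eta^2/12$. It therefore suffices to find $w=(z,y)$ with
\begin{equation}\label{eq:target}
\E\|w-w^*\|^2\le\|w^*\|^2/8+\eta^2 .
\end{equation}
Then $x_{t+1}=x+z$ satisfies \eqref{eq:inexact}, even with $3\eta^2$ in place of $10\eta^2$.

Let $\mathcal A'$ be maximal and $\lambda$-strongly monotone, and let $w^\circ$ be the zero of $\mathcal A'+\mathcal B$. If $\widehat{\mathcal B}$ is an unbiased estimate of $\mathcal B(w)$, the step $w'=(I+\alpha\mathcal A')^{-1}(w-\alpha\widehat{\mathcal B})$ satisfies
\begin{equation}\label{eq:fb}
\E\|w'-w^\circ\|^2\le(1+\alpha\lambda)^{-2}\big(\|w-w^\circ\|^2+\alpha^2\E\|\widehat{\mathcal B}-\mathcal B(w^\circ)\|^2\big).
\end{equation}

\smallskip\noindent\emph{Finite averages.}
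Let $\lambda=1/(\eta\sqrt N)\ge1$. Given a center $\bar w$, take $\mathcal A'=\mathcal A+\lambda(\cdot-\bar w)$. Then $\|w^\circ-w^*\|\le\frac{\lambda}{1+\lambda}\|\bar w-w^*\|$.

An epoch starts at an anchor $\tilde w$, computes $\mathcal B(\tilde w)$ in one pass, and uses $\widehat{\mathcal B}=\mathcal B_j(w)-\mathcal B_j(\tilde w)+\mathcal B(\tilde w)$ for uniform $j$. The last expectation in \eqref{eq:fb} is at most $2\eta^{-2}(\|w-w^\circ\|^2+\|\tilde w-w^\circ\|^2)$. Choose $\alpha$ so that $\theta:=\alpha\lambda=1/(16N)$. Then
\[
\E\|w'-w^\circ\|^2\le\frac{\|w-w^\circ\|^2+\theta\|\tilde w-w^\circ\|^2/8}{1+\theta}.
\]
So an epoch of $O(N)$ steps halves the root mean square distance to $w^\circ$. Starting from $\bar w$, after $O(\log(1+\lambda))$ epochs this distance is at most $\|\bar w-w^*\|/(2+2\lambda)$. Moving the center there shrinks its root mean square distance to $w^*$ by the factor $1-1/(2+2\lambda)$. From $\bar w=0$, we reach \eqref{eq:target} after $O(\lambda)$ centers. This costs $O(\sqrt{N/\epsilon}\log(1/\epsilon))$ evaluations per outer step.

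\smallskip\noindent\emph{Expectations.}
Take $\mathcal A'=\mathcal A$. Form $\widehat{\mathcal B}$ from one fresh Jacobian and the mean of $\lceil\eta^{-2}\rceil$ fresh values. The last expectation in \eqref{eq:fb} is at most $3\eta^{-2}(\|w-w^*\|^2+\|w^*\|^2+\eta^2)$. With $\alpha=\eta^2/48$,
\[
\E\|w'-w^*\|^2\le\frac{\|w-w^*\|^2+\alpha(\|w^*\|^2+\eta^2)/16}{1+\alpha}.
\]
From $w=0$, we reach \eqref{eq:target} in $O(1/\epsilon)$ steps. Multiplying by $K$ gives the stated counts.

\smallskip\noindent\emph{Memory.}
Both methods store $O(1)$ vectors of length $m+n$. Round each stored coordinate to a multiple of $(\epsilon/mn)^{c_2}$, for a large constant $c_2$. Resolvents are nonexpansive and there are polynomially many steps in $1/\epsilon$. By Minkowski's inequality in the recursions above, the rounding errors therefore fit within the slack in \eqref{eq:inexact}. The same recursions bound the second moments of all stored vectors by a polynomial in $1/\epsilon$. So, with probability $0.99$, no stored number exceeds a fixed polynomial in $1/\epsilon$, and we stop if one does. Hence $O(\log(mn/\epsilon))$ bits per coordinate suffice.
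\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:full}]
Corollaries 3.18 and 3.8 of \cite{WG} give the stated counts, for their estimators 4 and 1 respectively. With probability $0.9$, these methods make the average of $\|\mathcal G_M\|^2$ over the iterates at most $\epsilon/10$, so a random iterate suffices. The underlying result, \cite[Theorem 3.1]{WG}, tolerates additional errors of $c\epsilon$ in the value estimates, $c\sqrt\epsilon$ in the Jacobian estimates, and $c\epsilon$ in the subproblem objective.

Re-evaluate components at the anchor when they are needed, which preserves the stated counts. Only $O(1)$ vectors and matrices must then be stored. The Jacobian estimates have norm at most $4$, so approximate optimality of each step gives
\[
3\|x_{t+1}-x_t\|^2\le h(x_t)-h(x_{t+1})+4\|x_{t+1}-x_t\|+c\epsilon .
\]
Since $h(0)-h(x)\le1+\|x\|$, summing shows that $\|x_t\|=O(t)$. All stored estimates are thus polynomially bounded, and can be rounded within the tolerances using logarithmically many bits per entry.

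To store iterates, use a polynomially fine grid. In each cell that meets $\operatorname{dom}h$, fix a point that nearly minimizes $h$ on that cell. Replace each subproblem solution by the point of its cell. The other terms of the subproblem have polynomially bounded Lipschitz constants in this region, so the objective increases by at most $c\epsilon$.
\end{proof}

\end{document}
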